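# A PROJECTION ONTO A POLYHEDRON THAT STALLS SPARSA

Claude

*Autonomous unpublished manuscript*

**Abstract.** SpaRSA, applied to the dual of a polyhedral projection problem, is known to converge linearly without strong concavity. The known rate depends on the lower safeguard $\alpha_{\min}$ for the Barzilai–Borwein coefficient, a parameter set as low as $10^{-30}$ in practice. It is shown that this dependence cannot be removed. For line search memory $M\ge4$, acceptance parameter $\sigma\le1/2$, and small $\alpha_{\min}$, a nondegenerate problem in four variables is given on which SpaRSA, in exact arithmetic, keeps a fixed distance from the solution for $M/(40\sigma\alpha_{\min})$ iterations. The constraint matrix has condition number below 5, and only the scaling of one equation depends on the parameters. For wide safeguard intervals, an upper bound for every projection problem shows that this order is exact as $\alpha_{\min}\to0$, and that the asymptotic rate has a bound independent of $\alpha_{\min}$. With a monotone or averaged line search, the dependence on $\alpha_{\min}$ is at most logarithmic. A second example shows that the dual active set strategy, with its tests applied after each iteration, can change phases infinitely often. That example is degenerate and uses a warm start, short SpaRSA steps, and minimum norm solves.

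**Key words.** polyhedral projection, SpaRSA, Barzilai–Borwein step, nonmonotone line search, lower bound, active set strategy

**AMS subject classifications.** 90C20, 90C25, 90C60, 65Y20

## 1. Introduction.

We study the worst-case behavior of dual methods for the projection problem

$$\min\left\{\tfrac12\|y-x\|^2:\ l\le Ax\le u,\ x\ge0\right\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, the bounds $l\le u$ are finite, and the feasible set is nonempty. The dual function is $L=f+\psi$, where

$$x(\lambda)=(y+A^{\mathsf T}\lambda)^+,\qquad f(\lambda)=\tfrac12\left(\|y\|^2-\|x(\lambda)\|^2\right),\qquad \psi(\lambda)=\sum_{i=1}^m\min\{l_i\lambda_i,u_i\lambda_i\}.$$

The following facts can be found in [7, section 1]. Both $f$ and $\psi$ are concave, and $\nabla f(\lambda)=-Ax(\lambda)$ has Lipschitz constant $\|A\|^2$. If $x^*$ solves (1.1), then $L$ attains the maximum $L^*=\frac12\|y-x^*\|^2$, and $x(\lambda)=x^*$ on the set $\Lambda^*$ of maximizers.

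Let $E=L^*-L$ denote the dual gap. By a theorem of Li [10, Thm. 2.7], restated in [7, Thm. 3.1], for each starting point $\lambda_1$ there is $\mu>0$ such that

$$E(\lambda)\ge\mu\,\mathrm{dist}(\lambda,\Lambda^*)^2\quad\text{whenever }E(\lambda)\le E(\lambda_1).\tag{1.2}$$

The SpaRSA algorithm of Wright, Nowak, and Figueiredo [13] is a proximal gradient method. Its inverse stepsize is the Barzilai–Borwein (BB) coefficient [1], clipped to an interval $[\alpha_{\min},\alpha_{\max}]$. Steps are accepted by the nonmonotone rule of Grippo, Lampariello, and Lucidi (GLL) [5], with memory $M$ and parameter $\sigma$.

Hager, Phan, and Zhang [6] obtained R-linear convergence under quadratic growth at a unique solution. Hager and Zhang [7] showed that (1.2) suffices, and that the gap of the reference value contracts every $M$ iterations. Later analyses under the Kurdyka–Łojasiewicz property include [8, 9].

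In all of these results the rate constant deteriorates as the safeguard is relaxed. The experiments in [6] use $\alpha_{\min}=10^{-30}$, $\sigma=10^{-4}$, and $M=10$, and for such values the bounds have no practical content. One might blame the proofs, which allow any trial coefficient in $[\alpha_{\min},\alpha_{\max}]$. Indeed, when $f$ is strongly concave, the BB coefficient is at least the modulus of concavity, and a small safeguard is never reached. We ask whether the safeguard remains harmless when strong concavity is weakened to (1.2).

It does not. For $M\ge4$, $\sigma\le1/2$, and $\alpha_{\min}\le1/2000$, we give a well-conditioned problem on which none of the first $M/(40\sigma\alpha_{\min})$ iterates is close to the solution. With the values above, this is more than $10^{33}$ iterations in exact arithmetic.

We also prove that nothing of larger order can occur. For wide safeguard intervals (condition (2.3) below), SpaRSA reaches the gap $\epsilon$ in

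$$O\!\left(\frac{M}{\sigma\alpha_{\min}}+\frac{M^2}{\sigma}\log\frac1\epsilon\right)\tag{1.3}$$

iterations. The constant depends only on the problem, the starting point, and the backtracking factor. In the earlier bounds, $1/\alpha_{\min}$ multiplies the logarithm. Finally, the stall disappears if the GLL rule is replaced by the monotone rule or by the averaged rule of Zhang and Hager [14], whose proximal form is studied in [4, 9].

The closest examples known to us are the cycles found by Dai and Fletcher [3] for the projected BB iteration, and by Burdakov, Dai, and Huang [2] for the BB iteration on a strongly convex function. Our construction also starts from a cycle. Those examples, however, have no line search, and a line search rejects an exact cycle. Here a slowly decaying component makes every step acceptable without changing any BB coefficient.

The other main result of [7] concerns the dual active set strategy (DASS), which alternates between SpaRSA and an asymptotically preferred algorithm (AP). Theorem 6.6 of [7] asserts that DASS eventually runs only AP, even on degenerate problems. We show that if the switching tests are applied only after each iteration, this conclusion needs a small change in the algorithm.

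Section 2 states SpaRSA, and section 3 gives the lower bound. Section 4 establishes the matching contraction factor and treats averaged reference values. Section 5 proves (1.3). Section 6 contains the example for DASS.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $x^+$ is the positive part of $x$, mid is the median of three numbers, and $\log^+=\max\{\log,0\}$. The smallest sup-norm of an element of $\partial L(\lambda)$ is $\|\partial L(\lambda)\|_{\min}$. For an iterate $\lambda_k$, we write $\lambda_{ki}$ for its components, $\lambda_k^*$ for its projection onto $\Lambda^*$, $E_k=E(\lambda_k)$, and $s_k=\lambda_{k+1}-\lambda_k$.

## 2. SpaRSA.

We state the method in terms of gaps. The unknown constant $L^*$ cancels from the acceptance test. Define

$$m_k(\lambda)=\nabla f(\lambda_k)^{\mathsf T}(\lambda-\lambda_k)+\psi(\lambda)-\psi(\lambda_k),\qquad R_k=\max\{E_{k-j}:0\le j<\min(k,M)\}.$$

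---

**Algorithm 2.1.** SpaRSA with BB steps.

Given $\rho>1$, $\sigma\in(0,1)$, $0<\alpha_{\min}\le\alpha_{\max}$, a point $\lambda_1$, and a first coefficient $\phi_1$. For $k=1,2,\dots$, while $\lambda_k\notin\Lambda^*$:

Step 1. Set $\alpha=\mathrm{mid}\{\alpha_{\min},\phi_k,\alpha_{\max}\}$.

Step 2. Let $\lambda_{k+1}$ maximize $m_k(\lambda)-\frac\alpha2\|\lambda-\lambda_k\|^2$.

Step 3. If $E_{k+1}\le R_k-\frac{\sigma\alpha}2\|s_k\|^2$, set $\alpha_k=\alpha$. Otherwise replace $\alpha$ by $\rho\alpha$ and return to Step 2.

Step 4. Set $\phi_{k+1}=(\nabla f(\lambda_k)-\nabla f(\lambda_{k+1}))^{\mathsf T}s_k/\|s_k\|^2$.

---

The sign in Step 4 is the one suited to maximization, so $0\le\phi_{k+1}\le\|A\|^2$. The sequence $R_k$ is nonincreasing, and $E_k\le R_k\le E_1$. Step 2 has the solution

$$\lambda_{k+1,i}=\mathrm{mid}\left\{\lambda_{ki}+\frac{(l-Ax(\lambda_k))_i}{\alpha},\ 0,\ \lambda_{ki}+\frac{(u-Ax(\lambda_k))_i}{\alpha}\right\}.\tag{2.1}$$

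Theorem 3.4 of [7] provides $\theta<1$ such that

$$R_{k+M}\le\theta R_k\quad\text{for all }k.\tag{2.2}$$

We may decrease $\mu$ so that $\mu\le\|A\|^2$. In sections 4 and 5 we assume that

$$\alpha_{\min}\le\mu\le\|A\|^2\le\alpha_{\max},\qquad\phi_1\le\|A\|^2,\tag{2.3}$$

and we put $\beta=\rho\|A\|^2$ and $\kappa=\beta/\mu$.

We will need a formula for the gap. Let $b^*=Ax^*$ and $v(\lambda)=x(\lambda)-y-A^{\mathsf T}\lambda$. Then $v(\lambda)\ge0$ and $v(\lambda)^{\mathsf T}x(\lambda)=0$. Substituting $y=x(\lambda)-v(\lambda)-A^{\mathsf T}\lambda$ in

$$E(\lambda)=\tfrac12\|x^*\|^2-y^{\mathsf T}x^*+\tfrac12\|x(\lambda)\|^2-\psi(\lambda)$$

gives a sum of nonnegative terms:

$$E(\lambda)=\tfrac12\|x(\lambda)-x^*\|^2+v(\lambda)^{\mathsf T}x^*+\sum_{i=1}^m\left[(b_i^*-l_i)\lambda_i^++(u_i-b_i^*)(-\lambda_i)^+\right].\tag{2.4}$$

## 3. A lower bound for SpaRSA.

For $\delta\in(0,1)$, let $r=\sqrt{1-\delta}$ and $c=\sqrt{2+2r}\in(\sqrt2,2)$. Consider the data

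$$A=\begin{pmatrix}-1&-2&-2&0\\-5&5&5&0\\0&c&-c&0\\0&0&0&2\end{pmatrix},\quad l=\begin{pmatrix}-10\\-10\\0\\2\end{pmatrix},\quad u=\begin{pmatrix}100\\100\\0\\2\end{pmatrix},\quad y=\begin{pmatrix}64\\57\\24\\3\end{pmatrix}.\tag{3.1}$$

The parameter $\delta$ only rescales the equation $x_2=x_3$, so the polyhedron does not depend on it. We first check that the problem is regular, uniformly in $\delta$.

**PROPOSITION 3.1.** *For the data (3.1), the eigenvalues of $AA^{\mathsf T}$ lie in $[4,79]$, and the unique primal and dual solutions are*

$$x^*=\left(\tfrac{14}3,\tfrac43,\tfrac43,1\right),\qquad\lambda^*=\left(\tfrac{197}6,\tfrac{53}{10},-\tfrac{33}{2c},-1\right).$$

*Strict complementarity holds. For $\lambda_1=0$, we have $E_1=3568.5$, and (1.2) holds with $\mu=1/2000$.*

*Proof.* The matrix $AA^{\mathsf T}$ is block diagonal, with blocks $\left(\begin{smallmatrix}9&-15\\-15&75\end{smallmatrix}\right)$, $2c^2$, and $4$. The first block has eigenvalues $42\pm\sqrt{1314}$.

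Substitution gives $y+A^{\mathsf T}\lambda^*=x^*>0$ and $Ax^*=l$, and the two inequality multipliers are positive. This proves optimality and strict complementarity. The multiplier is unique because $x^*>0$ and $A$ is invertible. Also $E_1=\frac12\|y-x^*\|^2=3568.5$.

Suppose $E(\lambda)\le E_1$, and write $z=x(\lambda)-x^*$ and $v=v(\lambda)$. Since every $x_j^*\ge1$, (2.4) gives $\|v\|\le v^{\mathsf T}x^*\le E_1$. Since $A^{\mathsf T}(\lambda-\lambda^*)=z-v$,

$$4\|\lambda-\lambda^*\|^2\le2\|z\|^2+2\|v\|^2\le2\|z\|^2+2E_1v^{\mathsf T}x^*\le2E_1E(\lambda).$$

Finally, $2/E_1>1/2000$. ∎

**THEOREM 3.2.** *Let $M\ge4$, $\sigma\le1/2$, $\alpha_{\min}\le1/2000$, and $\alpha_{\max}\ge79$. Put $q=\lfloor M/4\rfloor$ and $\delta_0=11\sigma\alpha_{\min}/q$. Apply Algorithm 2.1 to (3.1) with $\delta\in[\delta_0,1)$, $\lambda_1=0$, and $\phi_1=4$. Then the iterates with $k\le2/\delta$ are generated without backtracking and satisfy*

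$$E_k\ge196,\qquad\|x(\lambda_k)-x^*\|\ge5,\qquad\|\partial L(\lambda_k)\|_{\min}\ge10.\tag{3.2}$$

*If $\delta=\delta_0$, then (3.2) holds for all $k\le M/(40\sigma\alpha_{\min})$, and*

$$R_{2M+1}\ge(1-\sigma\alpha_{\min})R_{M+1}.\tag{3.3}$$

*Proof.* Write $\lambda=(p_1,p_2,p_3,p_4)$ and $w=16.5+cp_3$. Then

$$y+A^{\mathsf T}\lambda=(64-p_1-5p_2,\ \ 40.5-2p_1+5p_2+w,\ \ 40.5-2p_1+5p_2-w,\ \ 3+2p_4).$$

When $p_1,p_2\ge0$, we have

$$E(\lambda)=\tfrac12\|x(\lambda)\|^2+10(p_1+p_2)-2p_4-396.5.$$

Let $g=l-Ax(\lambda)$, which differs from $\nabla f(\lambda)$ by a constant. For $|w|\le16.5$, the following table defines four points, each with $p_4=-1$.

| Point | $(p_1,p_2)$ | $x(\lambda)$ | $g$ | $E$ |
|---|---|---|---|---|
| $P_0(w)$ | $(0,0)$ | $(64,\,40.5+w,\,40.5-w,\,1)$ | $(216,-95,-2cw,0)$ | $3294.25+w^2$ |
| $P_1(w)$ | $(54,0)$ | $(10,0,0,1)$ | $(0,40,0,0)$ | $196$ |
| $P_2(w)$ | $(54,10)$ | $(0,0,0,1)$ | $(-10,-10,0,0)$ | $246$ |
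| $P_3(w)$ | $(52,8)$ | $(0,0,0,1)$ | $(-10,-10,0,0)$ | $206$ |

These points, and the starting point, satisfy (3.2). We first compute the steps by (2.1), and then verify that they are accepted.

(i) Start at $P_0(w)$ with $\alpha=4$. The second multiplier stays at zero because $l_2\le(Ax)_2=85\le u_2$. The step is $(54,0,-cw/2,0)$, and $w$ becomes $(1-c^2/2)w=-rw$. The new point is $P_1(-rw)$, and the next coefficient is

$$\phi=\frac{216\cdot54+c^2w^2}{54^2+c^2w^2/4}=4.$$

This value does not depend on $w$, which is why $w$ can decay without disturbing the cycle.

(ii) From $P_1(w)$ with $\alpha=4$, the step is $(0,10,0,0)$. It leads to $P_2(w)$, and $\phi=500/100=5$.

(iii) From $P_2(w)$ with $\alpha=5$, the step is $(-2,-2,0,0)$. It leads to $P_3(w)$. The gradient is unchanged, so $\phi=0$.

(iv) From $P_3(w)$ with $\alpha=\alpha_{\min}$, formula (2.1) sets $p_1=p_2=0$, because $10/\alpha_{\min}>52$. The step is $(-52,-8,0,0)$. It leads to $P_0(w)$, and

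$$\phi=\frac{226\cdot52-85\cdot8}{52^2+8^2}=\frac{11072}{2768}=4.$$

The starting point is $P_0(16.5)$ with $p_4=0$ in place of $-1$. This adds 2 to the gap and makes $g_4=-4$. The first step therefore changes $p_4$ by $-1$. In (i), the numerator increases by 4 and the denominator by 1, so again $\phi=4$.

Put $w_j=16.5(-r)^j$. As long as every first trial is accepted,

$$\lambda_{4j+1}=P_0(w_j)\quad(j\ge1),\qquad\lambda_{4j+1+i}=P_i(w_{j+1})\quad(j\ge0,\ i=1,2,3).\tag{3.4}$$

In step (i), the gap decreases by $3098.25+w^2$, while the required decrease is $2\sigma\|s_k\|^2\le2916+w^2$. In the first iteration these two numbers increase by 2 and 1, respectively. Hence step (i) is accepted. In steps (ii) and (iii), we have $R_k>3294$, the new gap is at most 246, and the required decrease is at most 100. These steps are also accepted.

Step (iv) occurs at $k=4j$, and it is accepted if

$$R_{4j}-E(P_0(w_j))\ge1384\,\sigma\alpha_{\min}.\tag{3.5}$$

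If $j\le q$, then $E_1$ is still in the memory. The left side of (3.5) is then at least 2, and the right side is less than 1. If $q<j\le1/(2\delta)$, then $E_{4(j-q)+1}$ is in the memory, and the left side is at least

$$w_{j-q}^2-w_j^2=\left((1-\delta)^{-q}-1\right)w_j^2\ge q\delta\cdot16.5^2(1-j\delta)\ge136\,q\delta\ge1496\,\sigma\alpha_{\min}.$$

By induction, (3.4) holds up to the index $4\lfloor1/(2\delta)\rfloor+4>2/\delta$. This proves (3.2).

Now let $\delta=\delta_0$. Since $q\ge M/7$, we have $2/\delta_0\ge M/(40\sigma\alpha_{\min})\ge100M$. By (3.4), $R_{M+1}=E_5$. Since $M+2\le4q+5\le2M+1$, we also have $R_{2M+1}\ge E_{4q+5}$. Hence

$$R_{M+1}-R_{2M+1}\le w_1^2-w_{q+1}^2\le16.5^2q\delta_0<2995\,\sigma\alpha_{\min}\le\sigma\alpha_{\min}R_{M+1},$$

which is (3.3). ∎

*Remark 3.1.* A long stall does not require data tuned to $\alpha_{\min}$. The single problem with $\delta=10^{-9}$ satisfies (3.2) for $2\cdot10^9$ iterations whenever $\alpha_{\min}\le10^{-10}$. The choice $\phi_1=4$ is a normalization. Multiplying $A,l,u$ by $a>0$ and $\phi_1,\alpha_{\min},\alpha_{\max}$ by $a^2$ leaves the primal iterates unchanged.

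*Remark 3.2.* The experiments in [6] stop when $\alpha_k\|s_k\|_\infty$ is small. In step (iv), this quantity equals $52\alpha_{\min}$. For small $\alpha_{\min}$, that test would end the run at $\lambda_5$, where the primal error exceeds 59.

*Remark 3.3.* Theorem 3.2 concerns SpaRSA run by itself. On this problem, DASS would switch to AP at $\lambda_3$.

## 4. Global convergence rates.

Define the predicted increase $\Delta_k=m_k(\lambda_{k+1})$ and the linearization error

$$D_k=f(\lambda_k)+\nabla f(\lambda_k)^{\mathsf T}s_k-f(\lambda_{k+1}).$$

The Lipschitz continuity of $\nabla f$ and the concavity of $f$ give

$$E_{k+1}=E_k-\Delta_k+D_k,\qquad D_k\le\min\left\{\tfrac12\|A\|^2,\phi_{k+1}\right\}\|s_k\|^2.\tag{4.1}$$

By Step 2, $\alpha_ks_k$ is a supergradient of $m_k$ at $\lambda_{k+1}$. Thus, for every $\lambda$,

$$\Delta_k\ge m_k(\lambda)+\alpha_k\|s_k\|^2-\alpha_k\|s_k\|\,\|\lambda-\lambda_k\|.\tag{4.2}$$

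In particular, $\Delta_k\ge\alpha_k\|s_k\|^2$. The same relations hold for trial steps, so every trial with $\alpha\ge\|A\|^2$ is accepted. Under (2.3), it follows that

$$\alpha_{\min}\le\alpha_k\le\beta,\qquad\alpha_{k+1}\ge\phi_{k+1}.\tag{4.3}$$

We measure the progress of an iteration by $e_k=1-E_{k+1}/R_k$. The acceptance test says that

$$\|s_k\|^2\le\frac{2e_kR_k}{\sigma\alpha_k}.\tag{4.4}$$

Part (a) of the next lemma follows the argument of [6, Thm. 4.1], with explicit constants. Part (b) uses the BB formula to show that an iteration with little progress forces a larger coefficient.

**LEMMA 4.1.** *Assume (2.3), and let the reference values be any numbers with $E_k\le R_k\le E_1$.*

*(a) We have $e_k\ge\sigma\min\{\alpha_k,\mu\}/(3\beta)$.*

*(b) If $\alpha_k\le\mu$ and $e_k\le1/4$, then*

$$\phi_{k+1}\ge\frac{R_k}{2\|s_k\|^2}\ge\frac{\sigma\alpha_k}{4e_k}.$$

*Proof.* Let $\tau=\min\{1,\mu/\alpha_k\}$, and take $\lambda=\lambda_k+\tau(\lambda_k^*-\lambda_k)$ in (4.2). By concavity, $m_k(\lambda)\ge L(\lambda)-L(\lambda_k)\ge\tau E_k$. Minimizing over $\|s_k\|$ and using (1.2), we obtain

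$$\Delta_k\ge\tau E_k-\tfrac14\alpha_k\tau^2\|\lambda_k^*-\lambda_k\|^2\ge\tfrac34\tau E_k.$$

Hence $E_{k+1}\le(1-\frac34\tau)R_k+D_k$, or equivalently,

$$D_k\ge\left(\tfrac34\tau-e_k\right)R_k.\tag{4.5}$$

By (4.1) and (4.4), $D_k\le\beta e_kR_k/(\sigma\alpha_k)$. Since $\sigma\alpha_k\le\beta$, it follows that $\frac34\tau\le2\beta e_k/(\sigma\alpha_k)$, which implies (a).

In case (b), $\tau=1$, and (4.5) gives $D_k\ge R_k/2$. Now apply (4.1) and (4.4). ∎

**COROLLARY 4.2.** *Under (2.3), inequality (2.2) holds with $\theta=1-\sigma\alpha_{\min}/(3\beta)$.*

*Proof.* For $j\ge k$, Lemma 4.1(a) gives $E_{j+1}\le\theta R_j\le\theta R_k$. Take the maximum over $k\le j<k+M$. ∎

For the run in Theorem 3.2 with $\delta=\delta_0$, the best constant in (2.2) therefore satisfies

$$\frac{\sigma\alpha_{\min}}{237\rho}\le1-\theta\le\sigma\alpha_{\min}.$$

The stall occurs because the GLL rule gives no credit for the three better points in each cycle. An averaged reference value does give them credit.

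**THEOREM 4.3.** *Assume (2.3), and replace the GLL values by*

$$R_1=E_1,\qquad R_{k+1}=(1-\omega_k)R_k+\omega_kE_{k+1},\qquad0<\omega\le\omega_k\le1.$$

*Then, with $p=\lceil\log_2(2\mu/\alpha_{\min})\rceil$,*

$$R_{k+p}\le\left(1-\frac{\omega\sigma}{24\kappa}\right)R_k\quad\text{for all }k.$$

*If the dual solution is unique, the same bound holds with $p=2$.*

*Proof.* We have $E_{k+1}\le R_{k+1}\le(1-\omega e_k)R_k$. Call iteration $k$ slow if $e_k<\sigma/(24\kappa)$. It suffices to exclude $p$ consecutive slow iterations.

By Lemma 4.1 and (4.3), a slow iteration satisfies $\alpha_k<\mu/8$ and $\alpha_{k+1}\ge2\alpha_k$. Thus $p$ consecutive slow iterations would imply $2^{p-1}\alpha_{\min}<\mu/8$, contrary to the choice of $p$.

If the dual solution is unique, then (1.2) gives $\|s_k\|\le2\sqrt{R_k/\mu}$. For a slow iteration, Lemma 4.1(b) then gives $\alpha_{k+1}\ge\mu/8$, so the next iteration is not slow. ∎

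Taking $\omega=1$ gives the monotone method. On the problems (3.1), both methods converge at a rate independent of $\alpha_{\min}$ and $\delta$.

## 5. Asymptotic convergence.

We return to the GLL rule and show that a stall of order $1/\alpha_{\min}$ can occur only away from the solution set. Neither uniqueness of the multiplier nor strict complementarity is assumed.

### 5.1. Growth of the stepsize.

Let $\chi$ be the smallest positive number among the slacks $x_j^*$, $b_i^*-l_i$, and $u_i-b_i^*$, with $\chi=\infty$ if there is none. Define

$$\bar E=\frac{\chi^2}{8\max\{1,\beta\}}.$$

The first lemma is a quantitative form of the identification result [7, Prop. 3.5]. The threshold $\bar E$ does not involve $\alpha_{\min}$.

**LEMMA 5.1.** *Assume (2.3). If $E_{k-1}\le\bar E$ and $E_k\le\bar E$, then $E_k=\frac12\|x(\lambda_k)-x^*\|^2$.*

*Proof.* We show that the other terms in (2.4) vanish at $\lambda_k$. This is clear if $\chi=\infty$. Otherwise, (2.4) shows that at both iterates

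$$\|x(\lambda)-x^*\|\le\chi/2\quad\text{and}\quad\|Ax(\lambda)-b^*\|\le\chi/2.$$

If $x_j^*>0$, then $x_j(\lambda_k)>0$, and so $v_j(\lambda_k)=0$.

If $b_i^*>l_i$, then (2.4) gives $\lambda_{k-1,i}\le\bar E/\chi\le\chi/(8\beta)$. Therefore

$$\lambda_{k-1,i}+\frac{(l-Ax(\lambda_{k-1}))_i}{\alpha_{k-1}}\le\frac\chi{8\beta}-\frac\chi{2\beta}<0,$$

and $\lambda_{ki}\le0$ by (2.1). In the same way, $b_i^*<u_i$ implies $\lambda_{ki}\ge0$. ∎

In Theorem 3.2, the stepsize jumps from $1/5$ to $1/\alpha_{\min}$. Some adaptive methods control the stepsize by an explicit rule; see [12]. Near the solution set of a projection problem, such a jump is impossible even without one.

**LEMMA 5.2.** *Assume (2.3). If $E_k=\frac12\|x(\lambda_k)-x^*\|^2$, then*

$$\frac1{\alpha_{k+1}}\le\frac1{\alpha_k}+\frac2\mu.$$

*Proof.* Write $s,\alpha,\Delta,D$ for the quantities at iteration $k$, and $\phi=\phi_{k+1}$. Let $x,v$ and $x',v'$ be the values of $x(\cdot),v(\cdot)$ at $\lambda_k$ and $\lambda_{k+1}$. Put

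$$a=\|x-x^*\|>0,\qquad h=\|x'-x\|,\qquad Q=\phi\|s\|^2=(x'-x)^{\mathsf T}A^{\mathsf T}s.$$

Since $A^{\mathsf T}s=(x'-v')-(x-v)$ and $x^{\mathsf T}v=x'^{\mathsf T}v'=0$, we have

$$Q=h^2+x^{\mathsf T}v'+x'^{\mathsf T}v,\qquad D=\tfrac12h^2+x^{\mathsf T}v'.\tag{5.1}$$

Thus $h^2\le Q$ and $D\le Q-h^2/2$. By (2.4) and the triangle inequality, $E_{k+1}\ge(a-h)^2/2$. Hence

$$\Delta=E_k-E_{k+1}+D\le Q+ah-h^2.\tag{5.2}$$

The second formula in (5.1) also applies with $\lambda_k^*$ in place of $\lambda_{k+1}$. It gives $m_k(\lambda_k^*)\ge E_k+a^2/2=a^2$. By (1.2), $\|\lambda_k^*-\lambda_k\|\le a/\sqrt{2\mu}$. Therefore (4.2) yields

$$\Delta\ge a^2+\alpha\|s\|^2-\frac{\alpha\|s\|a}{\sqrt{2\mu}}.\tag{5.3}$$

Suppose first that $Q\le a^2/4$. Then $h\le\sqrt Q\le a/2$. Since $ah-h^2$ increases on $[0,a/2]$, (5.2) gives $\Delta\le a\sqrt Q\le a^2/2$. By (5.3), $\alpha\|s\|\ge a\sqrt{\mu/2}$. Consequently,

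$$a\sqrt Q\ge\Delta\ge\alpha\|s\|^2\ge a\|s\|\sqrt{\mu/2},$$

which means that $\phi\ge\mu/2$.

Suppose next that $Q>a^2/4$. By (5.2), $\alpha\|s\|^2\le\Delta\le Q+a^2/4\le2Q$, so $\alpha\le2\phi$. Combining $\Delta\le Q+a^2/4$ with (5.3) and maximizing over $a$ gives

$$\alpha\|s\|^2\le Q+\frac{\alpha\|s\|a}{\sqrt{2\mu}}-\frac34a^2\le Q+\frac{\alpha^2\|s\|^2}{6\mu}.$$

Hence $\alpha\le\phi+\alpha\phi/(3\mu)$, that is, $1/\phi\le1/\alpha+1/(3\mu)$.

In both cases, the result follows from $\alpha_{k+1}\ge\phi$. ∎

### 5.2. The iteration bound.

**THEOREM 5.3.** *Assume (2.3), and let $0<\epsilon\le E_1$. The iterates of Algorithm 2.1 satisfy $E_k\le\epsilon$ whenever*

$$k\ge\frac{3\beta M}{\sigma\alpha_{\min}}\log^+\frac{E_1}{\bar E}+M\log_2\frac{\mu}{\alpha_{\min}}+\frac{72\kappa M^2}{\sigma}\log\frac{E_1}\epsilon+5M.\tag{5.4}$$

*In particular, an infinite run satisfies $\limsup_{k\to\infty}E_k^{1/k}\le\exp\left(-\sigma/(72\kappa M^2)\right)$.*

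*Proof.* We may assume that none of the iterates under consideration is optimal. Set

$$k_0=2+M\left\lceil\frac{3\beta}{\sigma\alpha_{\min}}\log^+\frac{E_1}{\bar E}\right\rceil.$$

By Corollary 4.2, $R_{k_0-1}\le\bar E$. By Lemmas 5.1 and 5.2, the stepsizes $t_k=1/\alpha_k$ satisfy

$$t_{k+1}\le t_k+2/\mu\quad\text{for }k\ge k_0.\tag{5.5}$$

Let $k_j=k_0+jM$, and let block $j$ consist of the iterations $k_j\le k<k_{j+1}$. Put $T=2M/\mu$ and $\pi_j=t_{k_j}+T$. By (5.5), every block satisfies

$$\pi_{j+1}\le\pi_j+T\le2\pi_j.$$

Call a block slow if it contains an iteration with $e_k<\sigma/(36\kappa M)$. For this iteration, Lemma 4.1(a) gives $t_k>12M/\mu=6T$, and Lemma 4.1(b) gives $t_{k+1}\le t_k/9$. By (5.5), $t_k\le\pi_j$. Hence a slow block satisfies

$$\pi_{j+1}\le t_{k+1}+2T\le\frac{\pi_j}9+\frac{\pi_j}3<\frac{\pi_j}2.$$

If $S$ of the first $J$ blocks are slow, then $T\le\pi_J\le2^{J-2S}\pi_0$. Moreover, $\pi_0/T\le2\mu/\alpha_{\min}$. With $\Gamma=\log_2(2\mu/\alpha_{\min})$, it follows that at least $(J-\Gamma)/2$ of these blocks are not slow.

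For a block that is not slow, the argument of Corollary 4.2 gives $R_{k_{j+1}}\le(1-\sigma/(36\kappa M))R_{k_j}$. Therefore

$$R_{k_J}\le E_1\exp\left(-\frac{\sigma(J-\Gamma)}{72\kappa M}\right).$$

Take $J=\lceil\Gamma+(72\kappa M/\sigma)\log(E_1/\epsilon)\rceil$. Then $R_{k_J}\le\epsilon$, and $k_J$ is at most the right side of (5.4). ∎

For the family (3.1) with $\lambda_1=0$, the numbers $E_1$, $\mu$, $\beta$, and $\chi=1$ do not depend on $\delta$. Fix $\rho$ and $\epsilon<196$, take the parameters as in Theorem 3.2, and suppose that $\alpha_{\min}\le1/M$. By Theorems 3.2 and 5.3, the worst-case number of iterations over this family is

$$\Theta\!\left(\frac{M}{\sigma\alpha_{\min}}\right).$$

## 6. Switching in DASS.

We recall the part of DASS [7, Alg. 4.1] that applies when $x(\lambda)>0$ at all iterates. Call row $i$ free if $l_i=u_i$ or $\lambda_i\ne0$. Let $G(\lambda)$ be the largest value of $|\partial_iL(\lambda)|$ over the free rows. Given $\gamma\in(0,1)$, the switching test is

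$$G(\lambda)\ge\gamma\|\partial L(\lambda)\|_{\min}.\tag{6.1}$$

After a SpaRSA iteration, DASS moves to AP if (6.1) holds. Only if (6.1) fails at that point can $\gamma$ be reduced. After an AP iteration, DASS returns to SpaRSA if (6.1) fails. Applying the tests after each iteration agrees with the proof of [7, Thm. 6.6], which uses the fact that every call to AP follows at least one SpaRSA iteration.

For AP, we take the method based on the dual active set algorithm [7, Alg. 7.2]. Suppose that $x(\lambda)>0$ and that the inequality multipliers are nonnegative, and let $F$ be the set of free rows. The method solves

$$A_FA_F^{\mathsf T}\nu_F=l_F-A_Fy,\qquad\nu_i=0\quad(i\notin F),\tag{6.2}$$

where $A_F$ consists of the rows in $F$. It then maximizes the relaxed dual

$$\tfrac12\left(\|y\|^2-\|y+A^{\mathsf T}\lambda\|^2\right)+\psi(\lambda)$$

along the path $\lambda+s(\nu-\lambda)$, $s\ge0$, with negative inequality multipliers replaced by zero. When (6.2) is singular, we use its minimum norm solution, as suggested in [7, section 7].

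**THEOREM 6.1.** *For every $\gamma\in(0,1)$ and $\vartheta\in(0,\pi/10]$, there are a problem (1.1), with $n=2$, $m=4$, and $\|A\|^2\le3$, and a starting multiplier with the following property. If all SpaRSA trial coefficients are at least 4, then DASS as described above, with zero stopping tolerance, alternates forever between one SpaRSA iteration and one AP iteration. Each such pair multiplies the primal error by a factor of at least $(1-\vartheta^2)\cos4\vartheta>0$.*

*Proof.* Define

$$a_\pm=(\sin\vartheta,\pm\cos\vartheta),\qquad\zeta=\gamma\sin\vartheta,\qquad x^*=(2,2),\qquad d=\left(\frac{1+\zeta^2}{\sin^2\vartheta},\,0\right).$$

We project $y=x^*+d$ onto the polyhedron given by

$$0\le a_\pm^{\mathsf T}(x-x^*)\le2,\qquad\zeta x=\zeta x^*,\qquad x\ge0.$$

Here $\|A\|^2\le2+\zeta^2\le3$. Write $\lambda=(\lambda_+,\lambda_-,p)$ with $p\in\mathbb R^2$, and let

$$z=y+A^{\mathsf T}\lambda-x^*=d+\lambda_+a_++\lambda_-a_-+\zeta p.$$

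When $\lambda_\pm\ge0$, the relaxed dual equals $L^*-\frac12\|z\|^2$. If also $\|z\|\le1$, then $x(\lambda)=x^*+z>0$, and the relaxed dual agrees with $L$ nearby.

Say that $\lambda$ has type $\pm$ if $\lambda_+=\lambda_-=0$ and

$$z=-h\left(\cos(\vartheta+\eta),\ \pm\sin(\vartheta+\eta)\right),\qquad0<h\le1,\quad0\le\eta\le\vartheta.$$

Choose the initial $p$ so that the starting point has type $+$. We show that one SpaRSA iteration and one AP iteration lead from type $+$ to type $-$, with a switch after each. The theorem then follows by symmetry.

At a point of type $+$, we have $a_+^{\mathsf T}z=-r$, where now $r=h\sin(2\vartheta+\eta)>0$, and $a_-^{\mathsf T}z=h\sin\eta\in[0,1]$. The SpaRSA stepsize $t\le1/4$ is accepted because $1/t\ge\|A\|^2$. By (2.1), the step gives $\lambda_+=tr$ and $\lambda_-=0$, and it replaces $z$ by

$$\tilde z=z^\circ+tr\,a_+,\qquad z^\circ=(1-t\zeta^2)z.$$

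Since $\tilde z=(I-t\zeta^2I-ta_+a_+^{\mathsf T})z$, we have $\|\tilde z\|\le h$. The partial derivative of $L$ with respect to $\lambda_+$ is $(1-t\zeta^2-t)r\ge r/2$. The only row that is not free is violated by at most $tr\le r/4$. Thus $G=\|\partial L\|_{\min}$, and DASS moves to AP without changing $\gamma$.

The matrix $A_F$ has full column rank, so (6.2) is equivalent to $A_F^{\mathsf T}\nu_F=-d$. Its minimum norm solution is $-A_F(a_+a_+^{\mathsf T}+\zeta^2I)^{-1}d$. In particular, $\nu_+=-b$, where $b=1/\sin\vartheta$.

The multiplier $\lambda_+$ reaches zero at $s_0=tr/(tr+b)$. Along the search path,

$$z(s)=\begin{cases}(1-s)\tilde z,&0\le s\le s_0,\\(1-s)z^\circ+sb\,a_+,&s\ge s_0.\end{cases}$$

The norm decreases strictly on the first piece. Let $r^\circ=-a_+^{\mathsf T}z^\circ\ge3r/4$. The norm of the second expression has a unique minimizer $s^*\in(0,1)$, given by

$$\frac{s^*}{1-s^*}=\frac{\|z^\circ\|^2+br^\circ}{b^2+br^\circ}\ge\frac{r^\circ}b>\frac{tr}b=\frac{s_0}{1-s_0}.$$

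Hence the line search ends at $s^*>s_0$, with $\lambda_+=\lambda_-=0$. The new vector $z'$ is the foot of the perpendicular from the origin to the segment joining $z^\circ$ and $ba_+$.

Put $h'=\|z'\|\le1$, and define $\eta'\in[0,\vartheta]$ by $\sin\eta'=h'/b$. The polar angles of $a_+$ and $z^\circ$ are $\pi/2-\vartheta$ and $\pi+\vartheta+\eta$. They differ by less than $\pi$, so $z'\ne0$. The vector $z'$ lies between them, at the angle $\pi/2-\eta'$ from $a_+$. Its polar angle is therefore $\pi-\vartheta-\eta'$, and the new point has type $-$. Moreover,

$$h'=\|z^\circ\|\cos(2\vartheta+\eta+\eta')\ge(1-\vartheta^2)h\cos4\vartheta.$$

Only the equality rows are now free, and

$$G\le\zeta h'<\gamma h'\sin(2\vartheta+\eta')\le\gamma\|\partial L\|_{\min}.$$

Thus (6.1) fails, and DASS returns to SpaRSA. ∎

After $A,l,u$ are multiplied by $\sqrt{\alpha_{\min}}/2$, the same proof covers every trial coefficient $\alpha\ge\alpha_{\min}$. An example therefore exists for every safeguard interval and every rule for choosing the trial coefficient in it.

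*Remark 6.1.* The estimates (6.15)–(6.16) of [7] provide $\gamma^*>0$ such that (6.1) holds for all large $k$ once $\gamma\le\gamma^*$. In our example, $\gamma$ is never reduced. The conclusion of [7, Thm. 6.6] is restored if $\gamma$ is also reduced by a fixed factor at each return to SpaRSA. Applying the reduction test of [7] on entry to the SpaRSA phase has the same effect. The example does not affect the nondegenerate result [7, Thm. 6.5] or the finite termination of the variant with an exact test in [7, section 7].

## 7. Conclusions.

Replacing strong concavity by quadratic growth preserves the linear convergence of SpaRSA, but it makes the safeguard part of the complexity. For $M\ge4$ and $\sigma\le1/2$, the worst-case cost is a delay of exact order $M/(\sigma\alpha_{\min})$ as $\alpha_{\min}\to0$. The delay is additive, and monotone or averaged reference values avoid it. For DASS with tests applied only after each iteration, degenerate problems can cause infinitely many switches; reducing the switching parameter at each return prevents this.

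Several cases are not settled here. We have no lower bound for $M=2$ or $M=3$, or for a quadratic $f$ such as the one in basis pursuit denoising. The example relies on the factor $\alpha$ in the acceptance test of SpaRSA, so it does not cover other line searches, such as that of [11]. We also do not know whether the factor $M^2$ in (5.4) can be replaced by $M$.
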